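\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Prob}{\mathbf{Pr}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

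\begin{document}

\title{\bf A Short, Self-Contained Proof of the\\ Space--Regret Trade-Off for Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret guarantees for linear Markov decision processes usually rest on a self-normalized martingale inequality, extended to data-dependent value functions through a net.
Using such a guarantee as a black box, George John, Bhattacharyya, Maniu, Myrisiotis, and Wu (2024) showed that LSVI-UCB, run for $K$ episodes and reset every $K^\rho$ of them, takes time $O_d(|\cA|K^{1+\rho})$ and space $O_d(|\cA|K^\rho)$ and has regret $\widetilde O_d(K^{1-\rho/2})$.
We prove this from first principles in about two pages.
One integral over a Euclidean ball replaces both the self-normalized inequality and the net, and the only concentration result we import is Hoeffding's lemma.
The algorithm is unchanged, the constants are explicit, and the case $\rho=1$ recovers the regret bound of Jin, Yang, Wang, and Jordan.
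\end{abstract}

\section{Introduction}
\label{sec:intro}

A reinforcement learning agent must learn how its environment behaves while it collects rewards from it.
When the states are too numerous to visit, it has to generalize from features.
Linear Markov decision processes (MDPs) are a basic model in which this provably works:
with $d$ features and $K$ episodes of length $H$, the LSVI-UCB algorithm of Jin, Yang, Wang, and Jordan~\cite{jin} has regret $\widetilde O(\sqrt{d^3H^4K})$.

LSVI-UCB keeps all of its samples, so its memory grows linearly in $K$.
George John, Bhattacharyya, Maniu, Myrisiotis, and Wu~\cite{source} study \textsc{LSVI-UCB-Fixed}, which discards the samples every $K^\rho$ episodes.
Their main theorem~\cite[Proposition~6]{source} trades space $O_d(|\cA|K^\rho)$ against regret $\widetilde O_d(K^{1-\rho/2})$, where $\cA$ is the action set.

Their proof sketch applies the theorem of~\cite{jin} between consecutive resets and adds up the results.
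All of the difficulty lies in that citation, and any other proof must also face it, since for $\rho=1$ the two algorithms agree up to the last episode.
The difficulty is that the regression targets at one step use a value function fitted to the same trajectories at the next step.
The regression noise is therefore not a martingale difference sequence.

\subsection{Our Contributions}

We give a complete proof of the trade-off (Proposition~\ref{prop:main}) that uses no result of~\cite{source} or~\cite{jin}.
It is simpler than the existing argument in three ways.
\begin{enumerate}
\item
We treat the regression error and the parameters of the next value function as a single vector, and integrate one scalar exponential over that vector (Lemmas~\ref{lem:integral} and~\ref{lem:event}).
No vector-valued martingale inequality is needed, and no function class is discretized.
\item
An exact identity turns the resulting bound into a confidence ellipsoid.
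One backward induction then gives confidence, optimism, and the regret of an episode together (Lemma~\ref{lem:episode}).
\item
We sum over all $K$ episodes at once, in expectation.
This needs neither a second concentration argument nor a regret theorem for each interval between resets.
\end{enumerate}
Table~\ref{tab:compare} lists what is removed.
We keep the principle of optimism and the determinant potential from earlier work, and prove both.
The integration device is also known in other settings, as Section~\ref{sec:related} explains.
What we add is its use on the regressor and the regression target jointly.
We know of no earlier analysis of LSVI-UCB along these lines.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{ll}
\toprule
\textbf{Proof of~\cite{source}, through~\cite{jin} and~\cite{aps}} & \textbf{This paper}\\
\midrule
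Self-normalized inequality for vector martingales, & One integral (Lemma~\ref{lem:integral})\\
\quad covering number of the value functions, & \quad and a Lipschitz bound\\
\quad and transfer of the inequality from the net & \\
Three-term split of the regression error & Identity~\eqref{eq:identity}\\
Implicit inequality for the bonus scale $\beta$ & Not needed\\
Azuma's inequality along the trajectories & Not needed\\
Optimism and determinant potential & Kept\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Outline}

Section~\ref{sec:related} credits the ideas that we use, and Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:technical} contains the algorithm, the theorem, and its whole proof.
Section~\ref{sec:conclusion} closes with a question.
Appendix~\ref{app:hp} adds a high-probability bound, which the theorem of~\cite{source} does not require.

\section{Other Related Work}
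\label{sec:related}

\paragraph{Linear MDPs.}
The analysis in~\cite{jin} applies the self-normalized inequality of Abbasi-Yadkori, P\'al, and Szepesv\'ari~\cite{aps} at each point of a net of value functions.
Wang, Wang, Du, and Krishnamurthy~\cite{glm} use the same combination for generalized linear models, and Neu and Pike-Burke~\cite{neu} use it in their unified treatment of optimism.
Nets remain the standard tool in recent work, such as that of Zhao et al.~\cite{zhao}.

\paragraph{Least Squares.}
Controlling a least-squares estimate through its excess square loss is classical, and our identity~\eqref{eq:identity} is the ridge form of this idea.
It is used for exploration by Russo and Van Roy~\cite{russo}, by Wang, Salakhutdinov, and Yang~\cite{wsy}, and in the lecture notes of Foster and Rakhlin~\cite{foster}, which also treat LSVI-UCB.
Arguments of this kind can already work with scalar martingales.
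For infinite classes they pass to a finite cover and then account for the discretization error, which are the steps that we omit.

\paragraph{Mixtures and Volume Arguments.}
The inequality of~\cite{aps} is itself proved by integrating an exponential supermartingale, with a Gaussian weight and a fixed noise sequence.
Bounding an integral from below on a shrunken copy of its domain is an idea that we take from the analysis of universal portfolios by Blum and Kalai~\cite{blum}.
Lee, Yun, and Jun~\cite{lee} combine mixing with this idea to obtain confidence sequences for the fixed parameter of a generalized linear model.
Lemma~\ref{lem:integral} is essentially their argument.
It is a relative of the volumetric bound on the size of a net, and it pays the same price for the dimension.

\paragraph{Restarts.}
Zhou, Chen, Varshney, and Jagmohan~\cite{zhou} analyze periodically restarted LSVI-UCB in drifting environments, building on~\cite{jin}.
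Without drift, their bound has the rate considered here.

\section{Preliminaries}
\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_{\rm F}$ for the Frobenius norm, and $\norm{x}_A:=\sqrt{x^\top Ax}$ for positive definite $A$.
Logarithms are natural, and $\clip(x):=\min(H,\max(0,x))$.
As in~\cite{source}, $O_d$ hides factors that depend on $d$ and $H$, and a tilde hides logarithms.
Storing a real number, an arithmetic operation, and reading a feature coordinate each have unit cost.

\begin{theorem}[Hoeffding's lemma~\cite{hoeffding}]
\label{thm:hoeffding}
If $X$ has mean zero and takes values in an interval of length $\ell$, then $\E e^{tX}\le e^{t^2\ell^2/8}$ for every $t\in\R$.
\end{theorem}

\subsection{Markov Decision Processes (MDPs)}

An episodic MDP has a measurable state space $\cS$, a finite action set $\cA$, and a horizon $H$.
Episode $k$ starts from a state $s_{1,k}$, which an adversary may choose from the history.
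At step $h\in[H]$ the agent plays $a_{h,k}$.
Given everything so far, it then receives a reward $r_{h,k}\in[0,1]$ with mean $r_h(s_{h,k},a_{h,k})$ and moves to $s_{h+1,k}\sim\PP_h(\cdot\mid s_{h,k},a_{h,k})$.

\begin{definition}[Linear MDP~\cite{jin}]
\label{def:linear}
The MDP is \emph{linear} with known feature map $\phi:\cS\times\cA\to\R^d$ if, for each $h$, there are a vector $\theta_h\in\R^d$ and an $\R^d$-valued signed measure $\mu_h$ with
\[
r_h(s,a)=\ip{\phi(s,a)}{\theta_h},\qquad
\PP_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}.
\]
The normalization is $\norm{\phi(s,a)}\le1$, $\norm{\theta_h}\le\sqrt d$, and $\norm{\int f\,\mathrm d\mu_h}\le\sqrt d$ for all measurable $f:\cS\to[0,1]$.
\end{definition}

This is the normalization that~\cite{source} inherits from~\cite{jin}.
The last condition is written there as $\norm{\mu_h(\cS)}\le\sqrt d$; we spell out its usual meaning, as in~\cite{zhao}.

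For bounded measurable $f:\cS\to\R$, put
\[
(\cT_hf)(s,a):=r_h(s,a)+\int f(s')\,\PP_h(\mathrm ds'\mid s,a).
\]
The value of a policy $\pi:\cS\times[H]\to\cA$ and the optimal value are given by $V^\pi_{H+1}=V^*_{H+1}=0$ and
\[
V_h^\pi(s)=(\cT_hV^\pi_{h+1})(s,\pi(s,h)),\qquad
Q_h^*=\cT_hV^*_{h+1},\qquad
V_h^*(s)=\max_aQ^*_h(s,a).
\]
All of these lie in $[0,H]$.
If the agent follows $\pi_k$ in episode $k$, then
\[
\Reg:=\sum_{k=1}^K\Delta_k,\qquad
\Delta_k:=V_1^*(s_{1,k})-V_1^{\pi_k}(s_{1,k})\in[0,H].
\]
We abbreviate $\phi_{h,k}:=\phi(s_{h,k},a_{h,k})$, and write $\E_k$ for expectation given the first $k-1$ episodes and $s_{1,k}$.

\section{Technical Contributions}
\label{sec:technical}

\subsection{Background: LSVI-UCB With Fixed Intervals}

Algorithm~\ref{alg:fixed} restates~\cite[Algorithm~2]{source}, with the ridge parameter $\lambda=1$ of~\cite{jin} and with $K^\rho$ rounded up to an integer $n$.
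The episodes fall into consecutive \emph{phases} of length $n$, the last of which may be shorter.
Multiples of $n$ are \emph{reset episodes}, and the others are \emph{learning episodes}.
No new policy is computed in a reset episode, and our regret bound holds whichever policy is played there.

\begin{algorithm}[ht]
\caption{\textsc{LSVI-UCB-Fixed}~\cite{source}.}
\label{alg:fixed}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $H$, $\beta$, $\rho$. Let $n:=\lceil K^\rho\rceil$.
\FOR{$k:=1,\dots,K$}
\IF{$n$ divides $k$}
\STATE Erase the stored samples, and play the episode without recording it.
\ELSE
\STATE Let $J_k$ be the set of earlier episodes of the current phase, and let $V_{H+1,k}:=0$.
\FOR{$h:=H,\dots,1$}
\STATE $\Lambda_{h,k}:=I+\sum_{i\in J_k}\phi_{h,i}\phi_{h,i}^\top$
\STATE $w_{h,k}:=\Lambda_{h,k}^{-1}\sum_{i\in J_k}\phi_{h,i}\bigl(r_{h,i}+V_{h+1,k}(s_{h+1,i})\bigr)$
\STATE $Q_{h,k}:=\min\bigl(H,\ \ip{w_{h,k}}{\phi}+\beta\norm{\phi}_{\Lambda_{h,k}^{-1}}\bigr)$ and $V_{h,k}:=\max_aQ_{h,k}(\cdot,a)$
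\ENDFOR
\STATE Play a policy $\pi_k$ that is greedy for $(Q_{h,k})_h$, and store the episode.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[{Explicit form of~\cite[Proposition~6]{source}}]
\label{prop:main}
Let $K\ge2$, $\rho\in[0,1]$, and $\beta\ge10\,dH\sqrt{\log K}$.
On every linear MDP, Algorithm~\ref{alg:fixed} takes time $O_d(|\cA|K^{1+\rho})$ and space $O_d(|\cA|K^\rho)$, and
\[
\E[\Reg]\le5\beta D,\qquad\text{where } D:=H\sqrt{d\log K}\;K^{1-\rho/2}.
\]
In particular, if also $\beta=\widetilde O(dH)$, then with any fixed probability less than one the regret is $\widetilde O(d^{3/2}H^2K^{1-\rho/2})=\widetilde O_d(K^{1-\rho/2})$.
\end{proposition}

The hypothesis covers the choice $\beta=c\,dH\sqrt{\log(2dHK/p)}$ of~\cite{jin}, for every $c\ge10$ and $p\in(0,1)$.
If $\beta>\sqrt K$, then $5\beta D\ge HK$ and the regret bound is trivial.
Since $10\sqrt{\log2}>8$, we may therefore assume throughout the regret analysis that
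\begin{equation}
\label{eq:regime}
8dH\le\beta\le\sqrt K,\qquad\text{and hence } K\ge64.
\end{equation}

\subsection{Some Useful Results}

A Lipschitz function that is large at one point is large on a set of substantial volume.
This lets us pass from fixed points to the maximum.

\begin{lemma}
\label{lem:integral}
Let $\cZ\subset\R^m$ be a closed ball of radius $R$, and let $F$ be a random $L$-Lipschitz function on $\cZ$, where $2LR\ge1$.
If $\E e^{F(z)}\le1$ for every $z\in\cZ$, then $\E e^{\max F}\le e\,(2LR)^m$.
\end{lemma}

\begin{proof}
Let $z^*$ maximize $F$, and put $\eta:=1/(2LR)$.
The ball $(1-\eta)z^*+\eta\cZ$ lies in $\cZ$ and has volume $\eta^m\vol(\cZ)$.
Its points are within $1/L$ of $z^*$, so $F\ge\max F-1$ on it.
Hence
\[
\eta^me^{\max F-1}\le\frac1{\vol(\cZ)}\int_\cZ e^{F(z)}\,\mathrm dz.
\]
By Tonelli's theorem, the right side has expectation at most $1$.
\end{proof}

From now on, $\cZ$ is the Euclidean ball of radius $K$ about the origin in the space of triples $z=(u,w,B)\in\R^d\times\R^d\times\R^{d\times d}$, which has dimension $m\le3d^2$.
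The vector $u$ will stand for the regression error.
The pair $(w,B)$ describes a value function and the noise that it produces:
\begin{align*}
f_{w,B}(s)&:=\clip\Bigl(\max_a\bigl[\ip{w}{\phi(s,a)}+\norm{B\phi(s,a)}\bigr]\Bigr),\\
\varepsilon_{h,i}(w,B)&:=r_{h,i}+f_{w,B}(s_{h+1,i})-(\cT_hf_{w,B})(s_{h,i},a_{h,i}).
\end{align*}
For each step $h$ and learning episode $k$, define
\[
F_{h,k}(z):=\frac1{H^2}\sum_{i\in J_k}\Bigl(\ip{u}{\phi_{h,i}}\,\varepsilon_{h,i}(w,B)-\tfrac12\ip{u}{\phi_{h,i}}^2\Bigr).
\]
Let $\cG$ be the event that $\max_\cZ F_{h,k}\le\beta^2/(3H^2)$ for all such $h$ and $k$.

\begin{lemma}
\label{lem:event}
We have $\Prob[\cG^c]\le e^{-\beta^2/(6H^2)}\le K^{-2}$.
\end{lemma}

\begin{proof}
Fix $h$ and $k$, and write $c_i:=\ip{u}{\phi_{h,i}}$ and $\varepsilon_i:=\varepsilon_{h,i}(w,B)$.
For fixed $z$, condition on the history up to the choice of $a_{h,i}$.
Then $c_i$ and the earlier summands are determined, while $\varepsilon_i$ has mean zero and lies in an interval of length $H+1\le2H$.
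By Theorem~\ref{thm:hoeffding} with $t=c_i/H^2$, the conditional mean of $\exp\bigl((c_i\varepsilon_i-c_i^2/2)/H^2\bigr)$ is at most $1$.
The set $J_k$ is deterministic, so the tower rule gives $\E e^{F_{h,k}(z)}\le1$.

Now let $z$ vary in $\cZ$.
The function $c_i$ is $1$-Lipschitz, with $|c_i|\le K$.
Since
\[
|f_{w,B}(s)-f_{w',B'}(s)|\le\norm{w-w'}+\norm{B-B'}_{\rm F}\le\sqrt2\,\norm{z-z'},
\]
the function $\varepsilon_i$ is $3$-Lipschitz, with $|\varepsilon_i|\le2H\le K$.
Thus $c_i\varepsilon_i-c_i^2/2$ is $5K$-Lipschitz, and $F_{h,k}$ is $5K^2$-Lipschitz.
Lemma~\ref{lem:integral} and $K\ge64$ give
\[
\E e^{\max F_{h,k}}\le e\,(10K^3)^m\le K^{4m}\le K^{12d^2}.
\]
There are at most $HK\le K^2$ pairs $(h,k)$, so Markov's inequality yields $\Prob[\cG^c]\le K^{14d^2}e^{-\beta^2/(3H^2)}$.
The claim follows, because $14d^2\log K\le\beta^2/(6H^2)$.
\end{proof}

The next lemma is a deterministic consequence of $\cG$.
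Put $b_{h,k}:=\norm{\phi_{h,k}}_{\Lambda_{h,k}^{-1}}\in[0,1]$ in learning episodes, and $b_{h,k}:=0$ in reset episodes.

\begin{lemma}
\label{lem:episode}
On $\cG$, every learning episode $k$ satisfies $\Delta_k\le2\beta\,\E_k\sum_{h=1}^Hb_{h,k}$.
\end{lemma}

\begin{proof}
We drop the subscript $k$.
Let $g_h(s,a):=\beta\norm{\phi(s,a)}_{\Lambda_h^{-1}}$ be the bonus, and let $U_h$ be the value of the greedy policy $\pi$ when the rewards are raised by twice the bonus:
\[
U_{H+1}:=0,\qquad U_h(s):=(\cT_hU_{h+1}+2g_h)(s,\pi(s,h)).
\]
Then $U_1(s_1)-V_1^\pi(s_1)$ is the right side of the lemma, so it suffices to show $V_1^*\le U_1$.
We prove by backward induction that
\begin{equation}
\label{eq:induction}
V_h^*\le V_h\le U_h,\qquad\text{and}\qquad V_h=f_{w,B}\ \text{ for some } w,B \text{ with } \norm w,\norm B_{\rm F}\le K/4.
\end{equation}
For $h=H+1$, take $w=0$ and $B=0$.
Suppose that~\eqref{eq:induction} holds at $h+1$, with parameters $(w,B)$.

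\emph{The regression error.}
Since $0\le V_{h+1}\le H$, Definition~\ref{def:linear} and~\eqref{eq:regime} give
\[
\cT_hV_{h+1}=\ip{\bar w}{\phi},\qquad
\bar w:=\theta_h+\int V_{h+1}\,\mathrm d\mu_h,\qquad
\norm{\bar w}\le2H\sqrt d\le\beta/4.
\]
The regression targets are therefore $y_i=\ip{\bar w}{\phi_{h,i}}+\varepsilon_{h,i}(w,B)\in[0,2H]$, for $i\in J$.
The vector $w_h$ minimizes $\norm v^2+\sum_i(y_i-\ip{v}{\phi_{h,i}})^2$ over $v$, and comparison with $v=0$ gives $\norm{w_h}\le2H\sqrt K\le K/4$.
So, for $u:=w_h-\bar w$, the point $z:=(u,w,B)$ lies in $\cZ$.
The definitions of $w_h$ and $\Lambda_h$ say that
\[
\sum_i\varepsilon_{h,i}(w,B)\,\phi_{h,i}=\Lambda_hu+\bar w,\qquad
\sum_i\ip{u}{\phi_{h,i}}^2=\norm u_{\Lambda_h}^2-\norm u^2.
\]
Substituting these into $F_h$, we obtain
\begin{equation}
\label{eq:identity}
2H^2F_h(z)=\norm u_{\Lambda_h}^2+2\ip{u}{\bar w}+\norm u^2
=\norm u_{\Lambda_h}^2+\norm{w_h}^2-\norm{\bar w}^2.
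\end{equation}
On $\cG$, it follows that $\norm u_{\Lambda_h}^2\le\frac23\beta^2+\frac1{16}\beta^2\le\beta^2$.

\emph{Closing the induction.}
By Cauchy--Schwarz, $|\ip{w_h}{\phi}-\cT_hV_{h+1}|=|\ip u\phi|\le g_h$ at every state--action pair.
Since $\cT_h$ is monotone and $Q_h^*\le H$,
\[
Q_h^*\le\min(H,\cT_hV_{h+1})\le Q_h\le\cT_hV_{h+1}+2g_h\le\cT_hU_{h+1}+2g_h.
\]
Maximizing the lower bound over actions gives $V_h^*\le V_h$.
Evaluating the upper bound at the greedy action gives $V_h\le U_h$.
Finally, $V_h\ge V_h^*\ge0$, so clipping it from below changes nothing, and $V_h=f_{w_h,B_h}$ with $B_h:=\beta\Lambda_h^{-1/2}$.
By~\eqref{eq:regime}, $\norm{B_h}_{\rm F}\le\beta\sqrt d\le K/4$.
This proves~\eqref{eq:induction} at $h$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}
\emph{Regret.}
Fix a step $h$ and a phase.
Adding $\phi_{h,k}\phi_{h,k}^\top$ to $\Lambda_{h,k}$ multiplies its determinant by $1+b_{h,k}^2$.
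The matrix starts at $I$ and receives at most $n-1$ such terms, so its eigenvalues stay at most $n\le K$.
Since $x\le2\log(1+x)$ on $[0,1]$, the sum of $b_{h,k}^2$ over the phase is at most $2d\log K$.
(This is the usual potential argument; see~\cite{aps}.)
There are at most $2K^{1-\rho}$ phases, so Cauchy--Schwarz gives, for every outcome,
\begin{equation}
\label{eq:potential}
\sum_{k,h}b_{h,k}\le\sqrt{HK\cdot H\cdot2K^{1-\rho}\cdot2d\log K}=2D.
\end{equation}
The reset episodes contribute at most $HK^{1-\rho}\le D$ to the regret.
By Lemma~\ref{lem:episode} on $\cG$, and trivially outside $\cG$,
\begin{equation}
\label{eq:pathwise}
\Reg\le2\beta\sum_k\E_k\sum_hb_{h,k}+D+HK\,\mathbf 1_{\cG^c}.
\end{equation}
Taking expectations and using~\eqref{eq:potential} and Lemma~\ref{lem:event}, we get
\[
\E[\Reg]\le4\beta D+D+1\le5\beta D.
\]
The regret is nonnegative, so by Markov's inequality it is at most $5\beta D/p$ with probability at least $1-p$.

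\emph{Space.}
The algorithm holds at most $n\le2K^\rho$ episodes.
For each of their steps it keeps the action, the reward, and the $|\cA|$ feature vectors of the state.
With the current weights and matrices, this takes $O(Hd|\cA|n+Hd^2)=O_d(|\cA|K^\rho)$ space.

\emph{Time.}
Each of the $HK$ steps evaluates an action-value function at $O(|\cA|n)$ points, at cost $O(d^2)$ each.
It also forms and inverts one matrix, at cost $O(d^2n+d^3)$.
The total is $O_d(|\cA|K^{1+\rho})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The space--regret trade-off of \textsc{LSVI-UCB-Fixed} follows from one integral, one backward induction, and the determinant potential.
We have not treated the adaptive variant in~\cite{source}, for which that paper states no regret bound.

The factor $d$ in $\beta$ comes from the $d^2$ coordinates of $B$ in the integral.
It would be interesting to know whether a measure adapted to the matrices that the algorithm produces can lower this factor.

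\appendix

\section{A High-Probability Bound}
\label{app:hp}

A standard exponential estimate makes the dependence on the failure probability logarithmic.

\begin{corollary}
\label{cor:hp}
Let $K\ge2$, $\rho\in[0,1]$, $p\in(0,1)$, $\iota:=\log(2dHK/p)$, and $\beta\ge10\,dH\sqrt\iota$.
With probability at least $1-p$, Algorithm~\ref{alg:fixed} satisfies
\[
\Reg\le13\,\beta H\sqrt{d\iota}\;K^{1-\rho/2}.
\]
\end{corollary}

\begin{proof}
As before we may assume~\eqref{eq:regime}, so that $\iota\le\beta^2\le K$.
Lemma~\ref{lem:event} gives $\Prob[\cG^c]\le e^{-\iota}\le p/2$.
Let $Y_k:=\frac1H\sum_hb_{h,k}\in[0,1]$.
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E_ke^{-Y_k}\le\exp(-\frac12\E_kY_k)$.
By the tower rule, $\exp\sum_k(\frac12\E_kY_k-Y_k)$ has mean at most $1$.
So, with probability at least $1-p/2$,
\[
\sum_k\E_kY_k\le2\sum_kY_k+2\iota.
\]
When this and $\cG$ both hold, \eqref{eq:potential} and~\eqref{eq:pathwise} give $\Reg\le8\beta D+4\beta H\iota+D$.
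Both $D$ and $H\iota\le H\sqrt{\iota K}$ are at most $H\sqrt{d\iota}\,K^{1-\rho/2}$, which proves the claim.
\end{proof}

For $\rho=1$ the only reset episode is the last one, in which any policy is allowed, so the corollary applies to LSVI-UCB itself.
With $\beta=10\,dH\sqrt\iota$ it gives regret at most $130\sqrt{d^3H^4K\iota^2}$.
This is the bound of~\cite[Theorem~3.1]{jin}, including its logarithmic factor.

\end{document}
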